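# Which ordered median problems can be solved at the nodes?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all non-negative coefficient vectors for which the $N$-facility ordered median problem has an optimal solution at the nodes of every undirected network with $M>N$ nodes. For arbitrary node weights they are described by at most $M-1$ linear inequalities, and for $N\ge 2$ they need not be monotone. For unit node weights and $N\ge2$ at most one inequality changes: it is relaxed by the optimal value of a number partitioning problem. Recognizing node optimality for unit node weights is coNP-complete for every fixed $N\geq 1$. For trimmed sums with arbitrary node weights we also find the exact worst-case loss caused by locating at nodes only.

**Keywords:** Location, networks, ordered median, node optimality, number partitioning.

## 1 Introduction

Hakimi [1, 2] proved that the median problem on a network always has an optimal solution consisting of nodes. This property turns a continuous location problem into a discrete one, and it started the study of finite dominating sets (see [3]). When Nickel and Puerto [7] introduced the ordered median problem on networks, they extended Hakimi's theorem to all non-increasing coefficient vectors $\lambda$ and any number of facilities [7, Theorem 3.1].

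Later work concentrated on larger candidate sets for other vectors. Such sets are given in [4] for coefficients forming two constant blocks and in [11] for a wider class, and the general case is studied in [9]. No set of polynomial size works for all $\lambda$ [8]. On directed networks the situation is different, since there the nodes suffice [5, 12]. For undirected networks, monotonicity is the most general sufficient condition for node optimality that we know of, and we know of no converse.

In this paper we ask for exactly which $\lambda$ Hakimi's theorem holds. It turns out that monotonicity is needed only after the first $N$ coefficients. The first $N$ coefficients only have to outweigh their mirror images, in the sense of partial sums. When all node weights are equal, the answer also depends on how evenly the coefficients $\lambda_{2N+1},\dots,\lambda_M$ can be split into two parts.

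To be precise, let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple undirected graph with $M$ nodes, positive edge lengths and node weights $w_z\ge0$. Let $\mathcal P(\mathcal G)$ be the set of all nodes and all points on edges, and let $d$ be the shortest path distance. If $x$ divides the edge $[u,v]$ into a piece of length $s$ at $u$ and a piece of length $s'$ at $v$, then
$$d(z,x)=\min\{d(z,u)+s,\ d(z,v)+s'\}\qquad(z\in\mathcal V).$$

Throughout, $1\le N<M$. A *solution* is a set $X\subseteq\mathcal P(\mathcal G)$ of $N$ points, and a *node solution* is a solution contained in $\mathcal V$. The *cost* of a node $z$ is $w_zd(z,X)$, where $d(z,X)=\min_{x\in X}d(z,x)$. With the costs sorted as $d_{(1)}(X)\le\dots\le d_{(M)}(X)$, the problem is to minimize
$$M_\lambda(X)=\sum_{i=1}^M\lambda_i\,d_{(i)}(X),\qquad \lambda_1,\dots,\lambda_M\ge0 .$$
In the classification scheme used in [7] this is $N/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$. The objective is non-decreasing in each cost, so allowing facilities to coincide would not change any optimal value.

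For given $N$, we call $\lambda$ *node optimal* if every network with $M$ nodes has an optimal solution that is a node solution. We call $\lambda$ *node optimal for unit weights* if this holds for all such networks with $w\equiv1$. We write $\lambda(I)=\sum_{i\in I}\lambda_i$ and $\lambda[i,j]=\lambda_i+\dots+\lambda_j$. Empty sums are zero.

Section 2 characterizes the node optimal vectors and applies the result to trimmed sums. Section 3 treats unit weights and the complexity of recognition. Section 4 contains the conclusions.

## 2 Node optimality for $N/\mathcal G/\bullet/d(\mathcal V,\mathcal G)/\Sigma_{ord}$

Two kinds of conditions will appear. The *tail condition* is
$$\lambda_{N+1}\ge\lambda_{N+2}\ge\dots\ge\lambda_M. \tag{T}$$
For $1\le q\le\min\{N,M-N\}$, the $q$-th *reflection inequality* is
$$\lambda_{N-q+1}+\dots+\lambda_N\ \ge\ \lambda_{N+1}+\dots+\lambda_{N+q}. \tag{R$_q$}$$

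**Theorem 2.1** *A vector $\lambda\ge0$ is node optimal if and only if it satisfies (T) and (R$_q$) for all $1\le q\le\min\{N,M-N\}$. If one of these conditions fails, there is a tree with positive node weights on which no node solution is optimal.*

Under these conditions the ordered sum need not be a concave function of the costs, so the proof in [7] does not apply. We retain its use of the rearrangement inequality, as well as Hakimi's move of a facility to an end of its edge. The additional idea is that a facility inside an edge may be assumed to serve both ends. Only one of these two nodes has a cost after the move, so they can share a single coefficient.

Call a solution $X=\{x_1,\dots,x_N\}$ *normal* if $\mathcal V$ has a partition $B_1,\dots,B_N$ such that, for every $j$,

1. $d(z,X)=d(z,x_j)$ for all $z\in B_j$;
2. if $x_j$ is a node, then $x_j\in B_j$;
3. if $x_j$ is interior to an edge $[u_j,v_j]$ and divides it into pieces of lengths $s_j$ and $s_j'$, then $u_j,v_j\in B_j$, $d(u_j,x_j)=s_j$ and $d(v_j,x_j)=s'_j$.

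**Lemma 2.2** *For every solution $X'$ there is a normal solution $X$ with $d(z,X)\le d(z,X')$ for all $z\in\mathcal V$.*

**Proof.** Among the solutions satisfying these inequalities, let $X$ contain as many nodes as possible. Assign each node to its nearest facility, breaking ties in favour of the smallest index. Let $B_j$ be the set of nodes assigned to $x_j$. Properties 1 and 2 are clear.

Let $x_j$ be interior to $[u_j,v_j]$. Suppose that $d(z,x_j)=d(z,v_j)+s_j'$ for all $z\in B_j$. Replace $x_j$ by $v_j$, or by any node outside $X$ if $v_j$ is already in $X$. No distance increases and the number of nodes in the solution grows, a contradiction.

Hence some $z\in B_j$ has $d(z,x_j)=d(z,u_j)+s_j$. For every $k$ the triangle inequality gives
$$d(u_j,x_k)-s_j\ \ge\ d(z,x_k)-d(z,x_j)\ \ge\ 0,$$
and the last inequality is strict for $k<j$. Since $d(u_j,x_j)\le s_j$, it follows that $d(u_j,x_j)=s_j$ and $u_j\in B_j$. The argument for $v_j$ is symmetric. $\square$

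The next lemma will also be used in Section 3. For an index set $J$ put
$$\Delta(J)=\min\Big\{\Big|\sum_{i\in J}\varepsilon_i\lambda_i\Big| : \varepsilon\in\{-1,1\}^J\Big\},\qquad \Delta(\emptyset)=0 .$$

**Lemma 2.3** *Let $\lambda\geq 0$ satisfy (T) and (R$_q$) for all $1\le q\le\min\{N-1,M-N\}$, and let $X$ be normal. Then there is a node solution $Y$ with the following properties.*

1. *If $X$ contains a node, then $M_\lambda(Y)\le M_\lambda(X)$.*
2. *If $X$ contains no node, then $M\ge2N$, and $\{N+1,\dots,M\}$ has a partition into sets $I,J$ with $|I|=N$ such that*
$$M_\lambda(Y)\le M_\lambda(X)+d_{(1)}(X)\big(\lambda(I)-\lambda[1,N]\big).$$
*If moreover $w\equiv1$, then $d_{(1)}(X)\Delta(J)$ may be subtracted from the right-hand side.*

**Proof.** Put $\delta_z=w_zd(z,X)$, and let $x_1,\dots,x_h$ be the facilities that are not nodes.

*Step 1: assigning coefficients.* Divide $\mathcal V\setminus X$ into *groups*, namely the $h$ disjoint pairs $\{u_j,v_j\}$ and one singleton for each remaining node. The number of groups is
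$$h+\big(M-2h-(N-h)\big)=M-N.$$
Give them the ranks $N+1,\dots,M$ in non-decreasing order of their largest value $\delta_z$. Put $\mu_z=\lambda_i$ if $z$ lies in the group of rank $i$, and $\mu_z=0$ if $z\in X$.

Let $Y$ arise from $X$ by moving each $x_j$, $j\le h$, to $u_j$ or to $v_j$. Then $Y$ consists of $N$ distinct nodes of cost zero, and every group has exactly one node outside $Y$. The value $M_\lambda(Y)$ is obtained by matching the costs of these $M-N$ nodes, in non-decreasing order, with $\lambda_{N+1},\dots,\lambda_M$. By (T) and the rearrangement inequality, no other matching gives a smaller sum. Therefore
$$M_\lambda(Y)\le\sum_{z\in\mathcal V}\mu_zw_zd(z,Y). \tag{1}$$

*Step 2: choosing the ends.* For $j\le h$ and $z\in B_j$ choose a shortest path from $z$ to $x_j$. Put $\varepsilon_z=1$ if it enters the edge at $u_j$, and $\varepsilon_z=-1$ if it enters at $v_j$. By normality we can take $\varepsilon_{u_j}=1$ and $\varepsilon_{v_j}=-1$. Then
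$$d(z,u_j)\le d(z,x_j)-\varepsilon_zs_j,\qquad d(z,v_j)\le d(z,x_j)+\varepsilon_zs'_j .$$
Let $\tau_j=\sum_{z\in B_j}\varepsilon_z\mu_zw_z$. Move $x_j$ to $u_j$ if $\tau_j\ge0$, and to $v_j$ otherwise. From (1) we obtain
$$M_\lambda(Y)\le\sum_{z\in\mathcal V}\mu_z\delta_z-\sum_{j=1}^h\min\{s_j,s_j'\}\,|\tau_j|. \tag{2}$$

*Step 3: comparing with $M_\lambda(X)$.* For $t\ge0$ let $S_t=\{z:\delta_z>t\}$, and write $\mu(S)=\sum_{z\in S}\mu_z$. The usual decomposition into level sets gives
$$\sum_z\mu_z\delta_z=\int_0^\infty\mu(S_t)\,dt,\qquad M_\lambda(X)=\int_0^\infty\lambda\big[M-|S_t|+1,M\big]\,dt .$$
We claim that the first integrand is at most the second whenever $S_t\ne\mathcal V$.

The groups meeting $S_t$ are those of ranks $b+1,\dots,M$, for some $b$ with $N\le b\le M$. Let $g$ be the number of pairs contained in $S_t$. Then $g\le\min\{N,M-b\}$ and $|S_t|=M-b+g$. The coefficients of these $g$ pairs are counted twice in $\mu(S_t)$, so (T) gives
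$$\mu(S_t)\le\lambda[b+1,M]+\lambda[b+1,b+g].$$
It therefore suffices to prove
$$\lambda[b+1,b+g]\le\lambda[b-g+1,b]. \tag{3}$$

Put $q=g-(b-N)=|S_t|-(M-N)$. We have $q\le g\le M-N$, and $q\le N-1$ because $S_t\neq\mathcal V$. If $q\le0$, all indices in (3) exceed $N$, and (3) follows from (T). If $q\ge1$, we apply first (R$_q$) and then (T):
$$
\begin{aligned}
\lambda[b-g+1,b]&=\lambda[N-q+1,N]+\lambda[N+1,b]\\
&\ge\lambda[N+1,N+q]+\lambda[N+1,b]\\
&\ge\lambda[b+1,b+q]+\lambda[b+q+1,b+g].
\end{aligned}
$$
In the last step the first sums both have $q$ terms, and the second sums both have $b-N=g-q$ terms. This proves the claim.

Since $S_t=\mathcal V$ exactly for $t<d_{(1)}(X)$, we get
$$\sum_z\mu_z\delta_z\le M_\lambda(X)+d_{(1)}(X)\big(\mu(\mathcal V)-\lambda[1,M]\big). \tag{4}$$

*Step 4: the two cases.* If $X$ contains a node, then $d_{(1)}(X)=0$, and Part 1 follows from (2) and (4).

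Otherwise there are $N$ disjoint pairs, so $M\ge2N$. Let $I$ be the set of ranks of the pairs and $J$ the set of ranks of the singletons. Then $\mu(\mathcal V)=\lambda[N+1,M]+\lambda(I)$, and (2) and (4) give the inequality in Part 2.

Finally, let $w\equiv1$. Then $\min\{s_j,s_j'\}\ge d_{(1)}(X)$, and the terms of $u_j$ and $v_j$ in $\tau_j$ cancel. Thus $\sum_j\tau_j$ is a signed sum of the $\lambda_i$ with $i\in J$, and $\sum_j|\tau_j|\ge\Delta(J)$. The last sum in (2) is therefore at least $d_{(1)}(X)\Delta(J)$. $\square$

**Proof of Theorem 2.1.** Assume that the conditions hold. By Lemma 2.2 it suffices to find, for each normal $X$, a node solution that is at least as good. Lemma 2.3 provides one, because in its second case (T) and (R$_N$) give
$$\lambda(I)\le\lambda[N+1,2N]\le\lambda[1,N].$$

Conversely, assume that every tree with $M$ nodes and positive weights has an optimal node solution. Let $b\ge N$, $1\le q\le N$, $b+q\le M$ and $0<\eta<1$. Take a path with $N+q$ nodes of weight $1$ and edges of length $2$. To its first node attach

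* $b-N$ *short* leaves, by edges of length $2$;
* $M-b-q$ *long* leaves, by edges of length $2/\eta$.

All these leaves have weight $\eta$. In a node solution, every node other than the facilities and the short leaves has cost at least $2$. So at most $b$ costs are below $2$, and the value is at least $2\lambda[b+1,M]$.

Now place facilities at the midpoints of $q$ disjoint edges of the path and at its other $N-q$ nodes. As $\eta\to0$, the costs tend to $b-q$ zeros, $2q$ ones and $M-b-q$ twos. Hence
$$2\lambda[b+1,M]\le\lambda[b-q+1,b+q]+2\lambda[b+q+1,M],$$
that is,
$$\lambda[b+1,b+q]\le\lambda[b-q+1,b]. \tag{5}$$
The cases $q=1$, $b>N$ give (T), and the cases $b=N$ give the inequalities (R$_q$). $\square$

For $N=1$ the conditions say that $\lambda$ is non-increasing. Thus the vectors of Nickel and Puerto are exactly those that are node optimal for all $N$ simultaneously. For each $N\ge2$ there are others, for example $(0,2,1,\dots,1)$.

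We next apply the theorem to *trimmed sums*, in which the smallest and the largest costs are discarded. Here we can also measure by how much node optimality fails. Let $\rho_N(\lambda)$ be the smallest constant such that, on every network with $M$ nodes and arbitrary node weights, the best node solution has at most $\rho_N(\lambda)$ times the optimal value.

**Theorem 2.4** *Let $0\le a<c\le M$ and $c>N$. Let $\lambda_i=1$ for $a<i\le c$ and $\lambda_i=0$ otherwise. Then*
$$\rho_N(\lambda)=\max\left\{1,\ \min\left\{2,\ \frac{c}{c-a},\ \frac{2(c-N)}{c-a}\right\}\right\}.$$
*In particular, $\lambda$ is node optimal if and only if $a=0$ or $a+c\le2N$.*

If $c\le N$, every node solution has value zero.

**Proof.** Put $a'=\max\{0,2N-c\}$ and $m=c-a'=\min\{c,2(c-N)\}$.

*Upper bound.* If $a\le a'$, then (T) holds and (R$_q$) reads $\min\{q,N-a\}\ge\min\{q,c-N\}$, which is true. So $\rho_N(\lambda)=1$ by Theorem 2.1.

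If $a>a'$, let $\lambda'$ be the trimmed sum with parameters $a',c$. We have just seen that $\lambda'$ is node optimal. Since the costs are sorted,
$$M_\lambda\le M_{\lambda'}\le\frac{m}{c-a}\,M_\lambda ,$$
so $\rho_N(\lambda)\le m/(c-a)$. The bound $2$ is standard: moving every facility to a nearest node at most doubles each cost.

*Lower bound.* Clearly $\rho_N(\lambda)\ge1$. We give networks whose optimal value is at most $c-a$, up to an arbitrarily small error, while every node solution has value at least $\min\{2(c-a),m\}$.

If $c\le2N$, take a path with unit weights and edges of length $2$. The midpoints of $c-N$ disjoint edges and $2N-c$ further nodes form a solution with $d_{(c)}\le1$. Every node solution has value at least $2\min\{c-a,c-N\}$, as required.

If $c>2N$, then $m=c$. Put $k=\lfloor c/2\rfloor-N+1$ and $k'=\lceil c/2\rceil-N+1$, and let
$$(\alpha,\alpha')=\begin{cases}(1,1)&\text{if }2(c-a)\le c,\\ (k,k')&\text{otherwise.}\end{cases}$$
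We form $N$ components with $c$ nodes in total. The first is an edge $[u,v]$ of length $\alpha+\alpha'$, with $k-1$ leaves at $u$ and $k'-1$ leaves at $v$, all attached by edges of length $\eta$. The node $u$ and its leaves have weight $1/\alpha$, and $v$ and its leaves have weight $1/\alpha'$. The other $N-1$ components are edges of length $2$ with unit weights. Add $M-c$ single nodes of weight $1$, and join everything into a tree by edges of a large length $K$.

The point of $[u,v]$ at distance $\alpha$ from $u$, together with the midpoints of the other $N-1$ components, gives $d_{(c)}\le1+\eta$.

If a node solution misses $r\ge1$ of the $N$ components, at most $c-2r+r<c$ nodes are at distance less than $K$ from it. Its value is then at least $K/M$, which exceeds $2M$ for large $K$.

Any other node solution has one facility in each component. For large $K$, its $c$ smallest costs belong to the nodes of these components. They include $N-1$ costs equal to $2$, and either $k$ costs of at least $(\alpha+\alpha')/\alpha$ or $k'$ costs of at least $(\alpha+\alpha')/\alpha'$.

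* If $2(c-a)\le c$, these are at least $\lfloor c/2\rfloor\ge c-a$ costs, each at least $2$. The value is at least $2(c-a)$.
* Otherwise they are at most $\lceil c/2\rceil\le c-a$ costs with sum at least $2(N-1)+k+k'=c$. The value is at least $c$.

Letting $\eta\to0$ completes the proof. $\square$

For example, for the sum of the $k$ largest costs and $N\le M/2$, the worst-case factor is exactly $\min\{2,M/k\}$.

## 3 Extension to $N/\mathcal G/w_z=1/d(\mathcal V,\mathcal G)/\Sigma_{ord}$

The necessity proof for Theorem 2.1 used distant nodes of small weight, whose costs hardly react when a facility moves along a short edge. With unit weights this device is not available, and the characterization itself changes.

**Counterexample.** Let $N=1$, $w\equiv1$, and let $M\geq 3$ be odd. For a point $x$ inside an edge, a strict majority of the nodes have shortest paths to $x$ through the same end $u$. Let $s$ be the length of the piece between $u$ and $x$. Moving to $u$ lowers the sum of the distances by at least $s$. It lowers the smallest distance by at most $s$ and raises the largest by at most $s$. Hence $(0,1,\dots,1)$ and $(1,\dots,1,2)$ are node optimal for unit weights. The first violates (R$_1$) and the second violates (T).

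With two or more facilities, only (R$_N$) can be relaxed, and we can say exactly by how much.

**Theorem 3.1** *Let $N\ge2$. A vector $\lambda\ge0$ is node optimal for unit weights if and only if it satisfies (T), the inequalities (R$_q$) for $1\le q\le\min\{N-1,M-N\}$ and, when $M\ge2N$,*
$$\lambda_1+\dots+\lambda_N+\min_{\varepsilon_i=\pm1}\Big|\sum_{i=2N+1}^M\varepsilon_i\lambda_i\Big|\ \ge\ \lambda_{N+1}+\dots+\lambda_{2N}. \tag{P}$$
*For $N=1$, conditions (T) and (P) together are sufficient, and (P) is necessary. All necessity statements already hold for trees.*

**Proof.** When $M\ge 2N$, put $I_0=\{N+1,\dots,2N\}$ and $J_0=\{2N+1,\dots,M\}$. Then (P) reads $\lambda(I_0)-\Delta(J_0)\le\lambda[1,N]$.

*Sufficiency, for $N\ge1$.* By Lemmas 2.2 and 2.3 it is enough to show that $\lambda(I)-\Delta(J)\le\lambda[1,N]$ for every partition $I,J$ of $\{N+1,\dots,M\}$ with $|I|=N$.

The set $J$ arises from $J_0$ by exchanging the indices in $I\setminus I_0$ for those in $I_0\setminus I$. By (T), each exchanged coefficient is replaced by one at least as large. The increases add up to $\lambda(I_0)-\lambda(I)$, so every signed sum changes by at most this amount. Hence
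$$\lambda(I)-\Delta(J)\le\lambda(I_0)-\Delta(J_0)\le\lambda[1,N].$$

*Necessity of (T) and (R$_q$), $q<N$, for $N\ge2$.* Let $b\ge N$, $1\le q\le N-1$ and $b+q\le M$. Take the tree from the proof of Theorem 2.1, now with unit weights. Attach the short leaves by edges of length $\eta$ and the long leaves by edges of length $2$.

Let $C$ consist of the first node of the path and the short leaves. Two distinct nodes are at distance at least $2$ unless both lie in $C$. So a node solution has at most $|C|+N-1=b$ costs below $2$.

Since $q<N$, the $q$ disjoint edges of the path can be chosen to avoid its first node. In the solution formed by their midpoints and the other $N-q$ path nodes, that node is a facility. As $\eta\to0$, the costs again tend to $b-q$ zeros, $2q$ ones and $M-b-q$ twos. We obtain (5), and with it (T) and the required inequalities (R$_q$).

*Necessity of (P), for $N\ge1$.* Let $M\ge2N$, and let the signs $\varepsilon_i$, $i\in J_0$, attain $\Delta(J_0)$. Take $N$ edges $[u_j,v_j]$ of length $2$, and join $u_1$ to each of $u_2,\dots,u_N$ by an edge of length $2M$. For $i\in J_0$ add a leaf $z_i$ with an edge of length $D_i=2(i-2N)$. Attach it to $u_1$ if $\varepsilon_i=1$ and to $v_1$ if $\varepsilon_i=-1$.

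The set $X$ of the midpoints of the edges $[u_j,v_j]$ has value
$$M_\lambda(X)=\lambda[1,2N]+\sum_{i\in J_0}\lambda_i(D_i+1).$$

For $y\in\{u_1,v_1\}$ let $Y_y=\{y,u_2,\dots,u_N\}$. Its costs are $N$ zeros, $N$ twos, and the numbers $D_i+1-\varepsilon_i$ if $y=u_1$, or $D_i+1+\varepsilon_i$ if $y=v_1$. This list is sorted, since $D_{2N+1}=2$ and $D_{i+1}=D_i+2$. Hence
$$\min_yM_\lambda(Y_y)-M_\lambda(X)=\lambda(I_0)-\lambda[1,N]-\Delta(J_0),$$
which is positive if (P) fails.

It remains to show that no node solution $Y$ is better than both sets $Y_y$. Let $n_Y(t)$ be the number of nodes within distance $t$ of $Y$. We find a $y$ such that $n_Y(t)\le n_{Y_y}(t)$ for all $t\geq 0$. This implies $d_{(i)}(Y)\ge d_{(i)}(Y_y)$ for all $i$.

For $t<2$ both counts equal $N$, and for $t\ge2M$ we have $n_{Y_y}(t)=M$. Let $2\le t<2M$. Then $n_{Y_y}(t)=2N+\ell_y(t)$, where $\ell_y(t)$ is the number of the $z_i$ within distance $t$ of $y$.

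Put $C_1=\{u_1,v_1\}\cup\{z_i:i\in J_0\}$ and $r=|Y\cap C_1|$. A path of length at most $t$ uses no edge of length $2M$, so the nodes outside $C_1$ contribute at most $2(N-r)$ to $n_Y(t)$. We show that $C_1$ contributes at most $2r+\ell_y(t)$, with $y$ independent of $t$.

* If $r=0$, it contributes nothing, and either $y$ will do.
* If $r=1$, the facility is a node $y\in\{u_1,v_1\}$ or a leaf $z_i$ attached to such a $y$. The first case is clear. In the second case, $C_1$ contributes $1$ if $D_i>t$. If $D_i\le t$, every leaf within distance $t$ of $z_i$ is within distance $t$ of $y$, so $C_1$ contributes at most $2+\ell_y(t)$.
* If $r\ge2$, take either $y$. At most one $D_i$ lies in $(t-2,t]$, so at most $\ell_y(t)+1$ leaves have $D_i\le t$. A leaf with $D_i>t$ is counted only if it belongs to $Y$. If all $r$ facilities are such leaves, $C_1$ contributes $r$. Otherwise it contributes at most
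$$2+(\ell_y(t)+1)+(r-1)\le2r+\ell_y(t).$$

This completes the proof. $\square$

As an illustration, let $M\ge2N$ and consider the sum of all costs except the smallest, $\lambda=(0,1,\dots,1)$. It is never node optimal for arbitrary weights. For unit weights it is node optimal exactly when $M$ is odd, whatever the value of $N$.

The conditions of Theorem 2.1 can be tested with $O(M)$ additions and comparisons. For unit weights there is no polynomial test unless P = NP.

**Theorem 3.2** *For every fixed $N\ge1$, it is coNP-complete to decide whether a non-negative integer vector $\lambda$ of length $M>N$, given in binary, is node optimal for unit weights. Hardness holds even if $\lambda_2\ge\dots\ge\lambda_M$.*

**Proof.** It is NP-complete to decide whether positive integers $a_1\ge\dots\ge a_n$ can be split into two parts of equal sum [6]. Put $M=2N+n$ and
$$\lambda=(a_1-1,\ \underbrace{a_1,\dots,a_1}_{2N-1},\ a_1,a_2,\dots,a_n).$$
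Then (T) and all (R$_q$) with $q<N$ hold, and (P) says that $\min_\varepsilon|\sum_i\varepsilon_ia_i|\ge1$. By Theorem 3.1, $\lambda$ is node optimal for unit weights if and only if no equal split exists. This proves hardness.

For $N\ge2$, failure of node optimality is certified by a violated linear inequality or by signs violating (P). So the problem is in coNP.

For $N=1$, let $f(\delta)$ be the ordered sum of a vector $\delta\in\mathbb R^M$ with coefficients $\lambda$. We claim that node optimality for unit weights fails if and only if there are $\delta\in\mathbb R^M$ and $\varepsilon\in\{-1,1\}^M$ such that

* $\varepsilon_1=1$, $\varepsilon_2=-1$ and $\delta_1,\delta_2>0$;
* for $i\ge3$, we have $\delta_i>\delta_1$ if $\varepsilon_i=1$, and $\delta_i>\delta_2$ if $\varepsilon_i=-1$;
* $f(\delta)<f(\delta-\delta_1\varepsilon)$ and $f(\delta)<f(\delta+\delta_2\varepsilon)$.

Suppose that some point is better than all nodes. By Lemma 2.2 we may take it to be normal. Number the ends of its edge $1$ and $2$. Its distance vector and the signs from Step 2 of Lemma 2.3 then have the three properties, the last by the distance bounds in that step.

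Conversely, given $\delta$ and $\varepsilon$, take an edge $[u,v]$ of length $\delta_1+\delta_2$. For $i\ge3$ attach a leaf to $u$ at distance $\delta_i-\delta_1$ if $\varepsilon_i=1$, and to $v$ at distance $\delta_i-\delta_2$ otherwise. The point of $[u,v]$ at distance $\delta_1$ from $u$ has distance vector $\delta$ and is better than $u$ and $v$. No leaf is better than its neighbour, since moving from the leaf to the neighbour interchanges two distances and reduces all others. This proves the claim.

Once $\varepsilon$ and the sorting orders of the three vectors are fixed, the conditions form a system of weak and strict linear inequalities in $\delta$. If it is solvable, it has a rational solution of polynomial size [10, Chapter 10]. Together with $\varepsilon$, this is the required certificate. $\square$

For $N\ge2$ the hardness is only weak, because the minimum in (P) can be computed in pseudo-polynomial time by the usual dynamic program for subset sums.

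## 4 Conclusions

For the model of Nickel and Puerto, with non-negative coefficients and arbitrary node weights, Hakimi's theorem holds exactly under the tail condition and the reflection inequalities. For unit weights and at least two facilities, the only change is the partitioning term in (P). In both settings, a vector that fails on some network already fails on a tree.

Two questions remain. For one facility and unit weights, our criterion is explicit only when (T) holds. For other vectors we have only the implicit criterion in the proof of Theorem 3.2. Also, when node optimality fails we have determined the loss $\rho_N(\lambda)$ only for trimmed sums, and its value for general $\lambda$ is open.
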